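# Individual Regret in Contextual Online Learning: A Characterization for Every Symmetric Convex Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A content aggregator learns by showing some users content that is probably not the best for them. Bounds on the total regret do not say who these users are, or what can be guaranteed to any one of them. We suppose that every user is promised a bound on its own expected regret, and determine which lists of promises can be kept. The answer is one explicit inequality per user. It applies to every symmetric convex class of relevance scores, every arrival sequence and every fixed pattern of missing or delayed feedback. With $K\ge 8$ contents and $T$ users, it is necessary up to an absolute constant and sufficient up to a factor $O(\sqrt{\log K\log T})$. Neither factor depends on the dimension or the entropy of the class. One online algorithm attains the whole region. For Lipschitz classes on any metric space, all users can simultaneously receive nearly the best guarantee that each could receive alone, so giving priority to subscribers gains almost nothing in the worst case. For smoother classes the users' interests conflict, and we find the exact trade-off between the regret exponents of subscribers and ordinary users.

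## I. Introduction

Content aggregators (CAs) match arriving users with news, music or video from many sources. They must learn the users' preferences from ratings, and a rating is obtained only by showing the content. The quality of each recommendation therefore depends on experiments made on earlier users.

Tekin and van der Schaar [1] modeled this task as a contextual bandit problem with missing feedback and drifting preferences. They argued that the individual user matters as much as the total. They bounded the loss of a user who arrives in an exploitation slot [1, Corollary 1]. They also proposed *differential services*, in which a CA exploits for its subscribers and explores on everyone else [1, Remark 1]. This leaves a basic question. If user $t$ is promised expected regret at most $\epsilon_t$, which lists $(\epsilon_1,\dots,\epsilon_T)$ can be honored, whatever the true preferences are?

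We answer this question whenever the relevance score of each content lies in a symmetric convex class. Linear, kernel, Hölder, Sobolev and bounded-variation classes are of this form. The answer rests on a simple accounting. A content that is worse than the best by $D_s$ can be shown to user $s$ with probability at most of order $\epsilon_s/(\epsilon_s+D_s)$. The promise to user $t$ requires that these showings suffice to notice if that content is better for $t$, by $\epsilon_t$, than it seemed. Our main theorem says that this two-hypothesis obstruction is, up to logarithms, the only one.

The difficulty is in sufficiency. The best estimator for user $t$ depends on which earlier users were cheap to experiment on, and hence on the unknown preferences. Choosing the estimator from the data creates a dependence, for which standard analyses pay a dimension or entropy factor. We show that a mixture of preference patterns is only logarithmically harder than a single pattern. By minimax duality, one estimator chosen without looking at any rating then works for all patterns.

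The characterization also tells us when differential services help. Under the similarity assumptions of [1], they improve the worst-case regret of a user by at most $O(\sqrt{\log K})$. For affine relevance scores, in contrast, ordinary users can be promised $O(t^{-\alpha})$ and subscribers $O(t^{-\beta})$, with $\alpha\le\beta$, exactly when $\alpha+2\beta\le1$.

Section II reviews earlier work, and Section III gives the model. Section IV contains the algorithm and the main theorem. Section V treats Lipschitz classes, missing feedback and drift, and Section VI treats smoother classes. Section VII concludes. Proofs are in the appendices.

## II. Related Work

### A. Related Work on Who Pays for Exploration

Raghavan et al. [2] show that one group of users can increase the regret of another. Jung et al. [3] study free riding on the exploration of others. Baek and Farias [4] compute the Nash bargaining division of asymptotic logarithmic regret among finitely many groups. Liu et al. [5] bound the suboptimality in every round with high probability when the decision set is fixed. Trade-offs have also been studied between cumulative and simple regret [6], and among the regrets to different arms [7]. Our work differs by allowing a separate finite-time requirement for every user and by describing all requirements that can be met. Table I summarizes the comparison.

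**Table I. Comparison with earlier work**

| Work | Reward model | Unit of guarantee | Trade-offs among users |
|---|---|---|---|
| [1] | Hölder, exponent at most 1 | Total; exploitation slots | Not characterized |
| [4] | Finite-armed, linear | Group | Asymptotic |
| [5] | Finite-armed, linear, tabular | Round | Not studied |
| [14], [15] | General | Total; final decision | Not studied |
| This work | Any symmetric convex class for each content | User | Whole region, up to logarithms |

### B. Related Work on Contextual Bandits and Estimation

Total regret is well understood for Lipschitz [8], smooth [9] and linear [10] rewards. General classes are handled by reductions to regression [12], [13] or through the decision-estimation coefficient [14]. The upper and lower bounds of the latter theory are separated by an estimation complexity, and [15] narrows this gap to a polynomial one for convex models. Our characterization of individual regret has no such term.

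The closest statistical precedent is the theorem of Donoho and Liu [16], [17]. It says that two-point bounds are tight, and linear estimators are nearly optimal, for estimating a linear functional over a convex class. Yata [18] applies this theory to a single treatment decision. There the design is given, whereas ours is adaptive and its constraints depend on the unknown instance.

We borrow several tools. The duality in Lemma 1 follows [16], [17]. The sampling rule is inverse gap weighting [11], [12], and the truncated estimator follows Catoni [19]. The lower bounds use the usual averaging over arms [20]. The purification lemma (Lemma 3) uses the max-stability of exponential variables, a device from sketching [21].

## III. Problem Formulation

The CAs together offer $K\ge8$ contents. Users $t=1,\dots,T$ arrive in order. User $t$ is shown a content $a_t$ and forms a rating $y_t\in\{-1,1\}$.

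We write $s\prec t$ if $(a_s,y_s)$ is available when user $t$ is served. The relation $\prec$ is transitive, and $s\prec t$ implies $s<t$. The users' contexts and the relation $\prec$ are arbitrary, but they do not react to the recommendations. A *policy* chooses $a_t$ as a function of $(a_s,y_s)_{s\prec t}$ and a random seed.

To isolate the conflict among users, we let the CAs share the available information, which [1] restricts. Matching is free of charge, as in the experiments of [1]. Logarithms are natural, and $z_+=\max(z,0)$.

**Example 1 (News aggregation).** Ratings are processed every night, and some readers never rate. Then $s\prec t$ when $s$ gave a rating on an earlier day than $t$.

**Example 2 (Music aggregation).** Ratings are available at once, so $s\prec t$ whenever $s<t$. Paying listeners are promised a smaller regret than other listeners.

### A. User and Content Characteristics

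Given the past and $a_t=c$, the rating $y_t$ has mean $f_c(t)$. We call $f_c$ the *relevance score* of content $c$, and $f=(f_1,\dots,f_K)$ an *instance*.

**Assumption 1.** The possible instances are the elements of $\mathcal F^K$, where $\mathcal F\subseteq[-1,1]^T$ is a known, nonempty, compact, convex set with $\mathcal F=-\mathcal F$.

Contexts and drift enter through $\mathcal F$. For example, if user $t$ has context $x_t$, then $\mathcal F$ may consist of the vectors $(F(x_t,t))_{t\le T}$ with $F$ in a norm ball of functions. For infinitely many users we impose the assumption on every initial segment.

### B. The Regret of a User

The gap of content $c$ and the regret of user $t$ are
$$\Delta_c(t)=\max_b f_b(t)-f_c(t),\qquad r_t(f)=\mathrm E_f[\Delta_{a_t}(t)].$$
A list $\epsilon=(\epsilon_t)$ of positive *promises* is *achievable* if some policy has $r_t(f)\le\epsilon_t$ for all $t$ and all $f\in\mathcal F^K$. The promise $\epsilon_t=2$ places no constraint on user $t$.

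### C. The Information Available to a User

Let $\mathcal D_t^n$ be the set of vectors $D=(D_s)_{s\prec t}$ of the form
$$D_s=\max\{0,g_1(s),\dots,g_n(s)\},\qquad g_j\in\mathcal F,\quad g_j(t)\le\epsilon_t .$$
We call these *gap profiles*. A gap profile records how far a content with score zero falls behind $n$ rivals, none of which is much better for user $t$. Define
$$S_t(h,D)=\sum_{s\prec t}\frac{\epsilon_s}{\epsilon_s+D_s}\,h(s)^2 .$$
With $m=\lfloor3K/4\rfloor$, let
$$J_t(\epsilon)=\inf\{S_t(h,D):\ h\in\mathcal F,\ h(t)=\epsilon_t,\ D\in\mathcal D_t^m\},\tag{1}$$
where $\inf\emptyset=\infty$. Let $\bar J_t(\epsilon)$ be the same infimum with $D$ ranging over the larger set $\bar{\mathcal D}_t=\operatorname{conv}\mathcal D_t^K$.

Both quantities involve only user $t$ and the users $s\prec t$. Dividing $h$ and $D$ by $\lambda$ shows that
$$J_t(\lambda\epsilon)\ge\lambda^2J_t(\epsilon),\qquad \bar J_t(\lambda\epsilon)\ge\lambda^2\bar J_t(\epsilon)\qquad(\lambda\ge1).\tag{2}$$

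## IV. A Promise-Keeping Content Matching Algorithm

We call our algorithm *PROmise-keeping COntent Matching* (PROCOM). Let $\ell=\log(2K)$ and $\psi(z)=\max\{-1,\min\{1,z\}\}$. For weights $w=(w_s)_{s\prec t}$ put
$$\Phi_t(w;h,D)=h(t)-\sum_{s\prec t}w_sh(s)+\frac{4K\ell}{\epsilon_t}\sum_{s\prec t}w_s^2\,\frac{\epsilon_s+D_s}{\epsilon_s}.$$
The first two terms measure the bias of a weighted estimate, and the last measures its variance.

> **PROCOM, on the arrival of user $t$ with promise $\epsilon_t$**
>
> 1. Choose $w$ to minimize $\max_{h\in\mathcal F,\,D\in\bar{\mathcal D}_t}\Phi_t(w;h,D)$.
> 2. With $\theta=\ell/\epsilon_t$, compute for every content $c$
> $$\hat f_c(t)=\frac1\theta\sum_{s\prec t}\psi\Big(\theta w_s\,\frac{\mathrm I(a_s=c)\,y_s}{q_s(c)}\Big).$$
> 3. Choose a *leader* $\hat c_t\in\arg\max_c\hat f_c(t)$, and set $\hat\Delta_c(t)=\hat f_{\hat c_t}(t)-\hat f_c(t)$.
> 4. For $c\ne\hat c_t$ set
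> $$q_t(c)=\frac1K\cdot\frac{\epsilon_t}{\epsilon_t+\hat\Delta_c(t)},$$
> and give the remaining probability to the leader. Draw $a_t$ from $q_t$.

PROCOM needs no knowledge of future users or promises. Its weights do not depend on any rating. The estimate for a content uses only that content's ratings and sampling probabilities, so the CA that owns the content can compute it.

The following is our main result.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) If $\epsilon$ is achievable, then $J_t(80\epsilon)\ge K$ for every $t$.*

*(ii) Suppose $J_t(\epsilon)\ge K$ for every $t$, and let $\lambda=44\sqrt{\log(2K)\log(11T)}$. Then PROCOM run with promises $\lambda\epsilon$ satisfies $r_t(f)\le26\lambda\epsilon_t$ for every $t$ and every $f\in\mathcal F^K$.*

*Proof:* See Appendix B. ∎

Thus the inequalities $J_t(\epsilon)\ge K$ describe the achievable region up to a factor $O(\sqrt{\log K\log T})$. Part (i) covers policies that know all future arrivals and use arbitrary estimators. Neither advantage can gain more than this factor. The inequalities can be checked in order of arrival, so a CA can decide what to offer a new user from the promises it has already made.

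Part (ii) follows from the next theorem, which is free of the horizon and also gives a confidence bound for the leader.

**Theorem 2.** *Suppose $\bar J_t(\epsilon)\ge4K\log(2K)$ for every $t$. Then PROCOM run with promises $\epsilon$ satisfies, for all $t$, $f$ and $u\ge0$,*
$$r_t(f)\le26\,\epsilon_t,\qquad \mathrm P\big(\Delta_{\hat c_t}(t)>(24+8u)\epsilon_t\big)\le(2K)^{-u}.$$

*Proof:* See Appendix A. ∎

**Remark 1 (The factor $\sqrt{\log K}$ is needed).** Let $\mathcal F$ be the constants in $[-1,1]$. Let $n\ge K\log K$ users, each with promise 2, be served in one batch, and let one more user see all their ratings. The condition of Theorem 1(ii) holds with $\epsilon_{n+1}=\sqrt{3K/(2n)}$.

Now give one uniformly random content the score $\delta=\sqrt{K\log K/(3n)}$, and the others the score zero. The choices in the batch do not depend on the instance, so the data carry at most $n\delta^2/K$ nats about that content. By Fano's inequality, the last user misses it with probability at least $1/3$. That user's worst-case regret is therefore at least $\delta/3$.

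## V. Similar Users, Missing Feedback and Dynamic Characteristics

Let $\rho$ be any pseudometric on the users, and let
$$\mathcal F=\{h\in[-1,1]^T:\ |h(s)-h(t)|\le\rho(s,t)\text{ for all }s,t\}.$$
Define
$$N_t(r)=|\{s\prec t:\rho(s,t)\le r\}|,\qquad \epsilon_t^*=\min\big\{1,\ \inf\{r>0:r^2N_t(r)\ge K\}\big\}.$$
This is the usual nearest-neighbor balance of bias and variance. The next theorem shows that it gives the right promise for all users at once.

**Theorem 3.** *For every $\rho$ and $\prec$, the following hold.*

*(i) Every policy has $\sup_f r_t(f)\ge\epsilon_t^*/80$ for every $t$.*

*(ii) PROCOM run with promises $15\sqrt{\log(2K)}\,\epsilon^*$ has $r_t(f)\le390\sqrt{\log(2K)}\,\epsilon_t^*$ for all $t$ and $f$.*

*(iii) There is an absolute constant $c>0$ such that, for $T\ge2$, every policy and every set $A$ of users,*
$$\sup_f\sum_{t\in A}r_t(f)\ge\frac{c}{\log^2T}\sum_{t\in A}\epsilon_t^* .$$

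*Proof:* See Appendix C. ∎

**Remark 2 (Differential services).** Take $A$ to be the subscribers. A policy that knows $A$ and disregards everyone else improves their worst-case regret by only logarithmic factors, whether measured individually or in total. PROCOM attains its guarantee without knowing who subscribes. Taking $A$ to be all users gives the minimax total regret of each individual arrival sequence, up to logarithmic factors.

The assumptions of [1], with time counted in arrivals, correspond to contexts $x_t\in[0,1]^d$ and
$$\rho(s,t)=2L\|x_s-x_t\|^\gamma+2|s-t|/T_s,\qquad 0<\gamma\le1.\tag{3}$$
The static case is $T_s=\infty$.

**Corollary 1.** *Assume (3). Suppose each user reports its rating at once with an unknown probability $p_r>0$, independently of everything else, and otherwise never. The algorithm of Theorem 3(ii) has expected average regret at most*
$$C\sqrt{\log K}\left[\Big(\frac K{p_rT}\Big)^{\frac\gamma{2\gamma+d}}+\Big(\frac K{p_rT_s}\Big)^{\frac\gamma{3\gamma+d}}\right],$$
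*where $C$ depends only on $L$, $\gamma$ and $d$.*

*Proof:* See Appendix C. ∎

With their more limited communication, the algorithms of [1] have exponents $\gamma/(3\gamma+d)$ and $\gamma/(4\gamma+d)$. The better exponents in $T$ and $T_s$ are known for the total regret of a single learner [8]. The corollary shows that they are retained while every user is served nearly optimally.

## VI. Differential Services Under Smooth Relevance Scores

A smooth score can be extrapolated to user $t$ from distant users, for whom the content may be clearly bad. This creates a conflict that Lipschitz classes do not have.

For $1<\gamma<\infty$, let $k=\lceil\gamma\rceil-1$. Consider the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,k$ are bounded by 1, and whose derivatives of order $k$ are $(\gamma-k)$-Hölder with constant 1. We use $\gamma=\infty$, with $1/\infty=0$, to denote the affine functions bounded by 1. The class $\mathcal F$ consists of the values of these functions at the users' contexts.

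Let the contexts be independent and uniform on $[0,1]^d$, and let $s\prec t$ whenever $s<t$. Each user is independently a subscriber with a fixed probability in $(0,1)$. Regret is evaluated conditionally on the infinite arrival sequence.

**Theorem 4.** *Let $1<\gamma\le\infty$ and $0\le\alpha\le\beta\le1$, with $\beta>0$. Put $\epsilon_t=t^{-\beta}$ for subscribers and $\epsilon_t=t^{-\alpha}$ for ordinary users. Almost surely, some constant multiple of $\epsilon$ is achievable if and only if*
$$\beta\Big(2+\frac d\gamma\Big)+\Big(\alpha-\frac\beta\gamma\Big)_+\le1 .\tag{4}$$

*Proof:* See Appendix D. ∎

Under equal treatment, the best exponent is $\gamma/(3\gamma+d-1)$. Subscribers can be given the larger exponent $\gamma/(2\gamma+d)$, but only if the exponent of ordinary users is at most $1/(2\gamma+d)$.

For affine scores, (4) reads $\alpha+2\beta\le1$. The best rate that can be promised to everyone is then $t^{-1/3}$, although average regret $\tilde O(T^{-1/2})$ is attainable [10]. There is no contradiction, since different users are worst off under different instances. For nonincreasing promises, no class has a larger loss in the exponent.

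**Corollary 2.** *Let Assumption 1 hold, and let $\delta_1\ge\delta_2\ge\dots>0$. Suppose that for each $t$ some policy, which may depend on $t$, has $\sup_fr_t(f)\le\delta_t$. Then a single policy has*
$$r_t(f)\le2080\sqrt{\log(2K)}\,\delta_t^{2/3}\qquad\text{for all }t,f.$$
*The exponent $2/3$ cannot be increased.*

*Proof:* See Appendix D. ∎

## VII. Conclusion

We characterized the guarantees that a learning aggregator can give to its individual users, for every symmetric convex class and every arrival sequence. Lipschitz classes admit a nearly best list of promises, while smoother classes force a choice among users.

Several questions remain. We do not know whether the factor $\sqrt{\log T}$ in Theorem 1 is needed. Our characterization does not cover fewer than eight contents, or scores that are coupled across contents. Finally, Step 1 of PROCOM is a convex minimization, but we do not claim that its objective can be evaluated efficiently for every class.

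## Appendix A: Proof of Theorem 2

### A. The Weights

**Lemma 1.** *If $\bar J_t(\epsilon)\ge4K\ell$, the weights of Step 1 satisfy, for all $h\in\mathcal F$ and $D\in\bar{\mathcal D}_t$,*
$$\Big|h(t)-\sum_{s\prec t}w_sh(s)\Big|\le\epsilon_t,\qquad \sum_{s\prec t}w_s^2\,\frac{\epsilon_s+D_s}{\epsilon_s}\le\frac{\epsilon_t^2}{4K\ell}.\tag{5}$$

*Proof:* Minimizing one coordinate at a time gives
$$\min_w\Phi_t(w;h,D)=h(t)-\frac{\epsilon_t}{16K\ell}S_t(h,D).$$
This is at most $\epsilon_t$ when $h(t)\le\epsilon_t$. If $h(t)=u\epsilon_t$ with $u>1$, then $S_t(h,D)=u^2S_t(h/u,D)\ge4K\ell u^2$. The minimum is then at most $\epsilon_t(u-u^2/4)\le\epsilon_t$.

The function $\Phi_t$ is continuous, convex in $w$, and affine in $(h,D)$ on the compact convex set $\mathcal F\times\bar{\mathcal D}_t$. Sion's minimax theorem [22] therefore gives $\inf_w\max_{h,D}\Phi_t\le\epsilon_t$. The infimum is attained, because $\Phi_t(w;0,0)$ grows quadratically in $w$.

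So the chosen weights satisfy $\Phi_t(w;h,D)\le\epsilon_t$ for all $h$ and $D$. Taking $h=0$ gives the second inequality. Dropping the last term of $\Phi_t$ and using both $h$ and $-h$ gives the first. ∎

### B. The Estimation Error

Fix an instance $f$ and define
$$Z_t=\max_c\Big(|\hat f_c(t)-f_c(t)|-\tfrac12\Delta_c(t)\Big),\qquad \zeta_t=Z_t/\epsilon_t.$$
A best content has gap zero, so $Z_t\ge0$. The definition gives $|\max_c\hat f_c(t)-\max_cf_c(t)|\le Z_t$. Hence
$$\tfrac12\Delta_c(t)-2Z_t\le\hat\Delta_c(t)\le\tfrac32\Delta_c(t)+2Z_t .\tag{6}$$

**Lemma 2.** *Under the hypothesis of Theorem 2, $\mathrm E\exp\big(\ell(\zeta_t-6)/2\big)\le1$ for all $t$.*

*Proof:* We use induction on $t$. Let $w$ and $\theta$ be the quantities used for user $t$. Both are deterministic. All sums over $s$ run over $s\prec t$, and may be empty.

Given the history before user $s$, the variable $X_{s,c}=\mathrm I(a_s=c)y_s/q_s(c)$ has mean $f_c(s)$ and second moment $1/q_s(c)$. The function $\psi$ is odd, and $e^{\psi(z)}\le1+z+z^2$ for every real $z$. So, for $\sigma=\pm1$, the conditional expectation of $\exp(\sigma\psi(\theta w_sX_{s,c}))$ is at most
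$$\exp\big(\sigma\theta w_sf_c(s)+\theta^2w_s^2/q_s(c)\big).$$
Put $V_c=\sum_sw_s^2/q_s(c)$ and
$$\Lambda=\max_{c,\sigma}\Big\{\sigma\theta\Big(\hat f_c(t)-\sum_sw_sf_c(s)\Big)-\theta^2V_c\Big\}.$$
Iterated conditioning shows that the exponential of each of these $2K$ terms has mean at most 1. Thus $\mathrm Ee^{\Lambda-\ell}\le1$. By (5),
$$|\hat f_c(t)-f_c(t)|\le\epsilon_t+\epsilon_t\Lambda/\ell+\theta V_c .\tag{7}$$

Next we bound $V_c$. Let $\nu=2+\Delta_c(t)/\epsilon_t$. The $K$ vectors $(f_b-f_c)/\nu$ lie in $\mathcal F$ and are at most $\epsilon_t$ at $t$. Therefore $D_s=\Delta_c(s)/\nu$ defines an element of $\mathcal D_t^K$.

The leader always has probability at least $1/K$. So for every content, Step 4 and (6) give
$$\frac1{q_s(c)}\le K\,\frac{\epsilon_s+\hat\Delta_c(s)}{\epsilon_s}\le\frac{3K\nu}{2}\cdot\frac{\epsilon_s+D_s}{\epsilon_s}+2K\zeta_s .$$
Let $\omega_s=2K\ell w_s^2/\epsilon_t^2$. By (5), $\sum_s\omega_s\le1/2$ and
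$$\theta V_c\le\tfrac38\big(2\epsilon_t+\Delta_c(t)\big)+\epsilon_t\sum_s\omega_s\zeta_s .$$

Substituting in (7) and maximizing over $c$ gives $\zeta_t\le2+\Lambda/\ell+\sum_s\omega_s\zeta_s$. Since $6\sum_s\omega_s\le3$, it follows that
$$\frac\ell2(\zeta_t-6)\le\frac12(\Lambda-\ell)+\sum_s\omega_s\,\frac\ell2(\zeta_s-6).$$
The right side is a convex combination of $\Lambda-\ell$, the variables $\ell(\zeta_s-6)/2$, and 0. The exponential of each has mean at most 1. Convexity of the exponential completes the induction. ∎

### C. Proof of Theorem 2

Lemma 2 and Jensen's inequality give $\mathrm EZ_t\le6\epsilon_t$. Step 4 gives $\sum_cq_t(c)\hat\Delta_c(t)\le\epsilon_t$. By (6), $\Delta_c(t)\le2\hat\Delta_c(t)+4Z_t$. Hence $r_t(f)\le2\epsilon_t+24\epsilon_t$.

For the leader, (6) gives $\Delta_{\hat c_t}(t)\le4Z_t$. Lemma 2 and Markov's inequality give $\mathrm P(\zeta_t>6+2u)\le e^{-\ell u}$, which proves the second claim. ∎

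## Appendix B: Proof of Theorem 1

### A. Necessity

We first record a divergence bound. Suppose two instances $f,f'$ differ only at content $c$. Suppose also that wherever they differ, $f_c(s)=0$ and $|f'_c(s)|\le1/2$. Let $P$ and $P'$ be the corresponding laws of the seed and $(a_s,y_s)_{s\prec t}$.

By transitivity, each of these $a_s$ is a function of the seed and earlier coordinates. The divergence from a fair sign to a sign with mean $v$ is $-\frac12\log(1-v^2)$, which is at most $\frac23v^2$ for $|v|\le1/2$. The chain rule gives
$$\mathrm{KL}(P\|P')\le\frac23\sum_{s\prec t}P(a_s=c)\,\big(f'_c(s)-f_c(s)\big)^2 .\tag{8}$$

Now let a policy achieve $\epsilon$, and put $\epsilon'=16\epsilon$. Take $h,g_1,\dots,g_m\in\mathcal F$ with $g_j(t)\le\epsilon'_t=h(t)$. Let $D$ be the gap profile of the $g_j$, and let $S$ be $S_t(h,D)$ computed with the promises $\epsilon'$.

Consider the instance with $f_j=g_j/4$ for $j\le m$ and $f_c=0$ for $c>m$. Every content $c>m$ has gap $D_s/4$ for user $s$. The promise to that user implies
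$$\sum_{c>m}P(a_s=c)\le\min\Big\{1,\frac{4\epsilon_s}{D_s}\Big\}\le\frac{2\epsilon'_s}{\epsilon'_s+D_s}.$$
At most one content has $P(a_t=c)>1/2$, and $K-m-1\ge K/8$. Hence some $c>m$ satisfies
$$P(a_t=c)\le\frac12,\qquad\sum_{s\prec t}P(a_s=c)h(s)^2\le\frac{16S}K .$$

Form $f'$ by changing $f_c$ to $h/2$. For user $t$, content $c$ now has score $8\epsilon_t$, and every other content has score at most $4\epsilon_t$. The promise to user $t$ gives $P'(a_t=c)\ge3/4$. By Pinsker's inequality and (8),
$$\frac18\le\mathrm{KL}(P\|P')\le\frac16\cdot\frac{16S}K .$$
Thus $J_t(16\epsilon)\ge3K/64$. Applying (2) with $\lambda=5$ gives $J_t(80\epsilon)\ge K$. ∎

### B. Replacing a Mixture by a Single Gap Profile

**Lemma 3 (Purification).** *For every $\epsilon$ and $t$, $J_t(\epsilon)\le484\log(11t)\,\bar J_t(\epsilon)$.*

*Proof:* Let $e\in\mathcal F$ maximize $e(t)$. If $e(t)<\epsilon_t$, both sides are infinite, so assume $e(t)\ge\epsilon_t$. Put $\Gamma=4\log(11t)$ and fix $\bar D\in\bar{\mathcal D}_t$. We construct a random $D\in\mathcal D_t^m$ with
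$$\mathrm E\,\frac1{\epsilon_s+D_s}\le\frac{121\,\Gamma}{\epsilon_s+\bar D_s}\qquad\text{for all }s\prec t.\tag{9}$$
This suffices, because every $h\in\mathcal F$ with $h(t)=\epsilon_t$ then satisfies
$$J_t(\epsilon)\le\mathrm ES_t(h,D)\le121\,\Gamma\,S_t(h,\bar D).$$

*Step 1: Reduction to vectors that vanish at $t$.* Let $\mathcal F^\circ=\{g\in\mathcal F:g(t)=0\}$, which is symmetric and convex. If $g\in\mathcal F$ and $g(t)\le\epsilon_t$, then
$$g=2g^\circ+\tau e,\qquad \tau=\frac{g(t)}{e(t)}\in\Big[-1,\frac{\epsilon_t}{e(t)}\Big],\qquad g^\circ=\frac{g-\tau e}2\in\mathcal F^\circ .$$
Consequently $g(s)\le2|g^\circ(s)|+D^0_s$, where
$$D^0_s=\max\{-e(s),\ \epsilon_te(s)/e(t)\}\ge0.$$

Let $n=\lfloor K/8\rfloor$. Since $K\le15n$, a $K$-tuple can be padded with zeros and split into 15 blocks of length $n$. Its maximum norm is at most the sum of the maximum norms of the blocks. We apply this to each profile in the convex combination $\bar D$ and obtain
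$$\bar D_s\le D^0_s+30\mu_s,\qquad\mu_s=\sum_i\nu_i\|G^i(s)\|_\infty .\tag{10}$$
Here $(\nu_i)$ is a probability vector and $G^i\in(\mathcal F^\circ)^n$. The vector $\mu$ has at most $t-1$ coordinates. By Carathéodory's theorem, we may assume that the sum has at most $t$ terms.

*Step 2: A heavy-tailed combination.* Let $\xi_i$ be exponential with mean 1, and let $U_i,U_i'$ be uniform on $[-1,1]$, all independent. Define
$$H=\frac1\Gamma\sum_i\frac{\nu_iU_i}{\xi_i}G^i,\qquad H'=\frac1\Gamma\sum_i\frac{\nu_iU'_i}{\xi_i}G^i,\qquad R_s=\max\{\|H(s)\|_\infty,\|H'(s)\|_\infty\}.$$

Suppose $\mu_s>0$, and let $M_s=\max_i\nu_i\|G^i(s)\|_\infty/\xi_i$. Then $1/M_s$ is a minimum of independent exponential variables whose rates sum to $\mu_s$. So $\mathrm E[1/M_s]=1/\mu_s$.

Condition on $\xi$, and choose an index $i$ and a coordinate that attain $M_s$. That coordinate of $\Gamma H(s)$ equals $\pm M_sU_i$ plus a term independent of $U_i$. It therefore lies in $[-r,r]$ with probability at most $r/M_s$. The same holds for $H'$, independently. Thus $\mathrm P(\Gamma R_s\le r\mid\xi)\le(r/M_s)^2$, and
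$$\mathrm E\Big[\frac1{\Gamma R_s}\Bigm|\xi\Big]\le\int_0^\infty\min\{1,(uM_s)^{-2}\}\,du=\frac2{M_s}.$$
It follows that
$$\mathrm E[1/R_s]\le2\Gamma/\mu_s.\tag{11}$$

*Step 3: Staying in the class.* Let $\Omega$ be the event $\sum_i\nu_i/\xi_i\le\Gamma$. The probability that some $\xi_i<1/(4t)$ is at most $1/4$. Also,
$$\mathrm E\big[\xi_i^{-1}\,\mathrm I(\xi_i\ge1/(4t))\big]\le\log(4t)+1\le\Gamma/4 .$$
Markov's inequality now gives $\mathrm P(\Omega)\ge1/2$.

On $\Omega$, all components of $H$ and $H'$ lie in $\mathcal F^\circ$. Consider these components, their negatives, and the two vectors $-e$ and $\epsilon_te/e(t)$. They are $4n+2\le6n\le m$ elements of $\mathcal F$, each at most $\epsilon_t$ at $t$. Their gap profile is $D_s=\max\{R_s,D_s^0\}$, and it lies in $\mathcal D_t^m$.

By (11) and then (10),
$$\mathrm E\Big[\frac1{\epsilon_s+D_s}\Bigm|\Omega\Big]\le\min\Big\{\frac1{\epsilon_s+D^0_s},\ \frac{120\,\Gamma}{30\mu_s}\Big\}\le\frac{1+120\,\Gamma}{\epsilon_s+D^0_s+30\mu_s}\le\frac{121\,\Gamma}{\epsilon_s+\bar D_s}.$$
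When $\mu_s=0$, the second entry of the minimum is read as $\infty$. So the law of $D$ given $\Omega$ satisfies (9). ∎

### C. Sufficiency

If $J_t(\epsilon)\ge K$, then (2) and Lemma 3 give
$$\bar J_t(\lambda\epsilon)\ge\frac{\lambda^2K}{484\log(11T)}=4K\ell .$$
Theorem 2, applied to $\lambda\epsilon$, proves part (ii). ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

### A. Proof of Theorem 3(i)

Suppose a policy has $\sup_fr_t(f)\le r/80$ for some $0<r<\epsilon_t^*$. Give user $t$ the promise $r/80$ and everyone else the promise 2. Use $h(s)=(r-\rho(s,t))_+$ and $D=0$ in Theorem 1(i). This gives $K\le r^2N_t(r)$, contradicting $r<\epsilon^*_t$. ∎

### B. Proof of Theorem 3(ii)

If $\epsilon_t^*<1$, right-continuity of $N_t$ gives $N_t(\epsilon_t^*)\ge K/(\epsilon_t^*)^2$. We show by induction that every such user satisfies
$$W_t:=\sum_{s\prec t,\ \rho(s,t)\le2\epsilon_t^*}\min\{\epsilon_s^*,\epsilon_t^*\}\ \ge\ \frac K{2\epsilon_t^*}.\tag{12}$$
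This is immediate if every user counted in $N_t(\epsilon_t^*)$ has $\epsilon_s^*\ge\epsilon_t^*/2$. Otherwise some $s\prec t$ has $\rho(s,t)\le\epsilon_t^*$ and $\epsilon_s^*<\epsilon_t^*/2$. By transitivity and the triangle inequality, every user appearing in $W_s$ appears in $W_t$, with a term at least as large. So $W_t\ge W_s\ge K/(2\epsilon_s^*)$, which proves (12).

Now take $\epsilon=3\epsilon^*$. If $\epsilon_t>1$, then $\bar J_t(\epsilon)=\infty$. Otherwise, let $h(t)=\epsilon_t$ and $D\in\bar{\mathcal D}_t$. Every user $s$ in the sum (12) has $h(s)\ge\epsilon_t^*$ and $D_s\le\epsilon_t+\rho(s,t)\le5\epsilon_t^*$. Therefore
$$S_t(h,D)\ge\tfrac38\,\epsilon_t^*W_t\ge\tfrac3{16}K .$$
By (2), $\bar J_t(15\sqrt\ell\,\epsilon^*)\ge4K\ell$, and Theorem 2 applies. ∎

### C. Proof of Theorem 3(iii)

We use the padded decomposition theorem [23], [24]. There is an absolute constant $C_0$ with the following property. For every pseudometric on $T\ge2$ points and every $\delta>0$, there is a random partition into parts of diameter at most $\delta$ such that, for each point, the ball of radius $\kappa=\delta/(C_0\log T)$ around it lies within one part with probability at least $1/2$. We enlarge $C_0$ so that $\kappa\le\delta/2$.

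All $\epsilon_t^*$ lie in $[T^{-1/2},1]$. So for some dyadic $\delta\le1/2$, the set $A'=\{t\in A:\delta<\epsilon_t^*\le2\delta\}$ carries a fraction at least $1/(1+\log_2T)$ of $\sum_{t\in A}\epsilon_t^*$.

Draw the partition at scale $\delta$. Let $b(s)$ be the minimum of $\kappa$ and the distance from $s$ to the complement of its part. Give each part an independent, uniformly random favorite content. Put $f_c(s)=b(s)$ if $c$ is the favorite of the part of $s$, and $f_c(s)=0$ otherwise.

These scores lie in $\mathcal F$. Indeed, $b$ is Lipschitz within each part, and for $s,s'$ in different parts both $b(s)$ and $b(s')$ lie in $[0,\rho(s,s')]$.

Fix $t\in A'$, the partition, and the favorites of the parts not containing $t$. Let $P_c$ be the law of the data available to $t$ when its part has favorite $c$. Let $P_0$ be the law when all scores on that part are zero. By (8) and $\delta<\epsilon_t^*$,
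$$\sum_c\mathrm{KL}(P_0\|P_c)\le\tfrac23\kappa^2N_t(\delta)\le K/6 .$$
Pinsker's and Jensen's inequalities give
$$\frac1K\sum_cP_c(a_t=c)\le\frac1K+\sqrt{\frac1{12}}<\frac12 .$$
Since $b(t)=\kappa$ with probability at least $1/2$, the regret of user $t$ averaged over the construction is at least $\kappa/4\ge\epsilon_t^*/(8C_0\log T)$. Summing over $A'$ proves the claim. ∎

### D. Proof of Corollary 1

Condition on the set of users who report, and apply Theorem 3(ii). The algorithm needs to know only who has reported so far. It remains to bound $\mathrm E\sum_t\epsilon_t^*$.

For $\delta\le1$, a grid in context and time splits the users into $B\le C\delta^{-d/\gamma}(1+T/(\delta T_s))$ cells of $\rho$-diameter at most $\delta$. Suppose $t$ is the $j$th user in its cell, and $n$ earlier users in the cell have reported. Then $\epsilon_t^*\le\delta+\sqrt{2K/(n+1)}$. The count $n$ is binomial with parameters $j-1$ and $p_r$, so $\mathrm E[1/(n+1)]\le1/(jp_r)$. Jensen's and the Cauchy–Schwarz inequalities give
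$$\frac1T\,\mathrm E\sum_t\epsilon_t^*\le\delta+2\sqrt{\frac{2KB}{p_rT}} .$$
Take $\delta$ to be the bracketed expression in the corollary. If it is at most 1, the right side is $O(\delta)$. Otherwise the claim is trivial. ∎

## Appendix D: Proofs of Theorem 4 and Corollary 2

For $\tau\ge0$ let
$$\eta(\tau)=1-\tau\Big(2+\frac d\gamma\Big)-\Big(\alpha-\frac\tau\gamma\Big)_+ .$$
This function is nonincreasing, and (4) says that $\eta(\beta)\ge0$. Constants below do not depend on $t$.

### A. Necessity in Theorem 4

Suppose $\eta(\beta)<0$. Fix an integer $C\ge1$ and consider the promises $C\epsilon$. Let $t$ be a subscriber.

For finite $\gamma$, take a smooth $\phi:\mathbb R^d\to[0,1]$ supported in $[-1,1]^d$ with $\phi(0)=1$. Put
$$r=C_1t^{-\beta/\gamma},\qquad h(x)=Ct^{-\beta}\phi\big((x-x_t)/r\big).$$
If $C_1$ is large enough, then $h$ belongs to the class for all large $t$. For affine scores take $r=1$ and $h\equiv Ct^{-\beta}$.

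As rivals take $\pm(x^{(1)}-x_t^{(1)})$, where the superscript denotes the first coordinate. Then $D_s=|x_s^{(1)}-x_t^{(1)}|$. The promise to user $s$ is at most $Cs^{-\alpha}$. Averaging over the earlier users gives
$$\begin{aligned}
\mathrm E\,S_t(h,D)&\le C^2t^{-2\beta}(2r)^{d-1}\sum_{s<t}\int_{-r}^r\frac{Cs^{-\alpha}}{Cs^{-\alpha}+|u|}\,du\\
&=O\Big(t^{-2\beta}r^{d-1}\min\{tr,\ t^{1-\alpha}\log^2t\}\Big)=O\big(t^{\eta(\beta)}\log^2t\big).
\end{aligned}$$

These bounds are summable along $t=2^j$, and almost surely infinitely many of those users are subscribers. So almost surely $J_t(C\epsilon)<K$ for some $t$. By Theorem 1(i), $C\epsilon/80$ is not achievable. This holds almost surely for all integers $C$ at once. ∎

### B. Sufficiency in Theorem 4

Suppose $\eta(\beta)\ge0$. Write $\epsilon_t=t^{-\tau}$ with $\tau\in\{\alpha,\beta\}$, so that $\eta(\tau)\ge0$. Consider first users with $\tau>0$.

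Choose a cube $Q\subseteq[0,1]^d$ containing $x_t$, of side $r=c_1t^{-\tau/\gamma}$. Let $h$ be a function in the class with $h(x_t)=\epsilon_t$. Let $p$ be its Taylor polynomial of degree $k$ at $x_t$, with $p=h$ in the affine case. For small $c_1$ we have $|h-p|\le\epsilon_t/4$ on $Q$. Also, $\max_Q|p|\ge\epsilon_t$.

By equivalence of norms on polynomials of bounded degree, $\max_Q\|\nabla p\|\le C_2\max_Q|p|/r$. Divide $Q$ into a sufficiently large constant number of equal subcubes. On a subcube containing a maximizer of $|p|$, we then have $|p|\ge\epsilon_t/2$, and hence $|h|\ge\epsilon_t/4$.

Given the context and type of user $t$, the number of earlier ordinary users in each subcube is binomial. Its mean is of order $t^{1-\tau d/\gamma}\ge t^{2\tau}$. By the Chernoff bound and the Borel–Cantelli lemma, almost surely all these counts are at least half their means for all large $t$.

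Each such user has $\epsilon_s\ge t^{-\alpha}\ge\epsilon_t$. The functions in the class are uniformly Lipschitz, so $D_s\le\epsilon_t+C_3r$ for every $D\in\bar{\mathcal D}_t$. Hence, for all large $t$,
$$\bar J_t(\epsilon)\ge c_2\,tr^d\,\epsilon_t^2\min\{1,t^{-\alpha}/r\}\ge c_3t^{\eta(\tau)}\ge c_3>0.$$

Choose $\lambda>1$ with $\lambda^2c_3\ge4K\ell$, and so large that $\lambda\epsilon_t>1$ for the finitely many exceptional users. For those users, and for users with $\tau=0$, we have $\bar J_t(\lambda\epsilon)=\infty$. For all others, (2) gives $\bar J_t(\lambda\epsilon)\ge4K\ell$. By Theorem 2, $26\lambda\epsilon$ is achievable. ∎

### C. Proof of Corollary 2

Apply Theorem 1(i) with the promise $\delta_t$ to user $t$, the promise 2 to all others, and $D=0$. It shows that every $h\in\mathcal F$ with $h(t)=80\delta_t$ has $\sum_{s\prec t}h(s)^2\ge K$.

Put $\epsilon_t=80\delta_t^{2/3}$. If $\epsilon_t>1$, then $\bar J_t(\epsilon)=\infty$. Otherwise $\delta_t<1$. For $h\in\mathcal F$ with $h(t)=\epsilon_t$, the preceding fact applied to $\delta_t^{1/3}h$ gives $\sum_{s\prec t}h(s)^2\ge K\delta_t^{-2/3}$.

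Since $D_s\le1$ and $\epsilon_s\ge\epsilon_t$, each factor $\epsilon_s/(\epsilon_s+D_s)$ is at least $\epsilon_t/2$. Thus $\bar J_t(\epsilon)\ge40K$. Theorem 2 applied to $\sqrt\ell\,\epsilon$ gives the stated bound.

For sharpness, take affine scores in Theorem 4. Using $(\alpha,\beta)=(0,1/2)$, with each of the two types in turn as the subscribers, shows that the hypothesis holds with $\delta_t=Ct^{-1/2}$. An exponent larger than $2/3$ would then make some $\alpha=\beta>1/3$ achievable, contradicting (4). ∎

## References

[1] C. Tekin and M. van der Schaar, "Contextual online learning for multimedia content aggregation," *IEEE Trans. Multimedia*, 2015; arXiv:1502.02125.

[2] M. Raghavan, A. Slivkins, J. Wortman Vaughan, and Z. S. Wu, "The externalities of exploration and how data diversity helps exploitation," *COLT*, 2018.

[3] C. Jung, S. Kannan, and N. Lutz, "Quantifying the burden of exploration and the unfairness of free riding," *SODA*, 2020.

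[4] J. Baek and V. F. Farias, "Fair exploration via axiomatic bargaining," arXiv:2106.02553.

[5] J. Liu, Y. Li, R. Wang, and L. F. Yang, "Uniform last-iterate guarantee for bandits and reinforcement learning," *NeurIPS*, 2024.

[6] S. Bubeck, R. Munos, and G. Stoltz, "Pure exploration in multi-armed bandits problems," *ALT*, 2009.

[7] T. Lattimore, "The Pareto regret frontier for bandits," *NIPS*, 2015.

[8] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, 2014.

[9] Y. Hu, N. Kallus, and X. Mao, "Smooth contextual bandits: Bridging the parametric and non-differentiable regret regimes," arXiv:1909.02553.

[10] W. Chu, L. Li, L. Reyzin, and R. E. Schapire, "Contextual bandits with linear payoff functions," *AISTATS*, 2011.

[11] N. Abe and P. M. Long, "Associative reinforcement learning using linear probabilistic concepts," *ICML*, 1999.

[12] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," *ICML*, 2020.

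[13] H. Qin and C. Zhang, "Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits," arXiv:2602.09456.

[14] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487.

[15] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu, "Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability," *NeurIPS*, 2024.

[16] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II and III," *Ann. Statist.*, 1991.

[17] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, 1994.

[18] K. Yata, "Optimal decision rules under partial identification," arXiv:2111.04926.

[19] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

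[20] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[21] A. Andoni, "High frequency moments via max-stability," *ICASSP*, 2017.

[22] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

[23] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," *FOCS*, 1996.

[24] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, 2004.
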